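\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\DeclareMathOperator{\pa}{pa}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\cond}{\,\vert\,}

\title{A Short Proof of a Corrected Rank Criterion for Full Law Identification with Categorical Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colluders obstruct the identification of the full law in graphical missing data models, but the obstruction can disappear when the variables are categorical. Tikka and Karvanen (2024) stated a necessary and sufficient rank criterion for this setting. We show that their theorem cannot be proved at its stated strength: both implications fail, in graphs taken from their own examples. We give a short, self-contained proof of a corrected theorem by induction over missingness patterns. Under explicit graphical restrictions, it recovers the original sufficient condition and provides an exact criterion that allows several colluders per response indicator. For models with two variables, the original equivalence holds as stated. Unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time is exact for all graphs.
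\end{abstract}

\section{Introduction}\label{sec:intro}

Incomplete data may be explained equally well by several different distributions. Graphical missing data models narrow the possibilities by specifying which variables can influence each response indicator \citep{fay,mohan}. A basic question is whether the graph and the observed data determine the \emph{full law}, the joint distribution of the variables and their response indicators.

Two structures can prevent this. One is self-censoring, where a variable influences its own indicator. The other is a \emph{colluder}, where a variable and its indicator both influence a second indicator \citep{bhattacharya}. \citet{nabi} proved that the full law is identifiable when neither is present. When they are present, associations with other variables can still supply the missing information \citep{ma,dhault,li}.

\citet[Theorem~2]{tk} stated that, with categorical colluders, identifiability is equivalent to the absence of self-censoring together with a conditional independence and a rank condition for each colluder. Their argument, the only one we know of, combines linear equations with the odds ratio parameterization, the theorems of \citet{nabi}, and a parameter count.

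Our aim was to simplify this argument, but the statement is false in both directions, so we do not prove it at full strength. We prove a corrected statement directly from the factorization of the graph, without using any earlier identification theorem. The recursion over patterns comes from \citet{sadinle}, who used it in a model that excludes colluders. The cancellation behind it is the familiar one from the Hammersley--Clifford theorem \citep{lauritzen}. The rank step is that of \citet{tk} and of the literature on shadow variables and proxies \citep{dhault,kuroki,li}. What we add is Lemma~\ref{lem:pair}, which handles the patterns where both variables of a colluder structure are missing.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:models} states the original criterion and gives the counterexamples. Section~\ref{sec:ccm} proves the corrected results, Section~\ref{sec:examples} illustrates their scope, and Section~\ref{sec:conclusion} concludes. Two further constructions are given in the appendices.

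\section{Notation and Definitions}\label{sec:notation}

Let $\+W$ consist of fully observed variables $\+O$ and partially observed variables $X_1,\dots,X_K$. The symbol $X_i$ always denotes the true value, which is observed exactly when the response indicator $R_i$ equals 1. For a set $S$ of indices, $\+X_S$ and $\+R_S$ are the corresponding sets of variables and indicators. Every variable takes at least two values.

A missing data DAG $\sG$ is a directed acyclic graph on $\+W\cup\+R$ with no edges from $\+R$ to $\+W$. We omit the deterministic proxy variables, and number the indicators so that parents precede children. The \emph{family} of $R_j$ is $\+F_j=\{R_j\}\cup\pa(R_j)$; the word family refers only to these $K$ sets. A full law is \emph{compatible} with $\sG$ if
\begin{equation}\label{eq:factorization}
 p(\+W,\+R)=p(\+W)\prod_{j=1}^K\pi_j,\qquad \pi_j=p(R_j\cond\pa(R_j)),
\end{equation}
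where the target law $p(\+W)$ factorizes according to the subgraph on $\+W$. All laws have positive densities with respect to a fixed product measure. For continuous variables, sums denote integrals and equalities hold almost everywhere.

\section{Missing Data Models}\label{sec:models}

A \emph{pattern} is the set $S$ of indices of the missing variables. For a function $e$ of $(\+W,\+R)$, let $e_S$ be the function of $\+W$ obtained by setting $\+R_S$ to 0 and the other indicators to 1. Writing $f$ for the full law, the observed data distribution consists of the functions
\begin{equation}\label{eq:pattern}
 g_S=\sum_{\+x_S}f_S.
\end{equation}
A quantity is \emph{identifiable} at a given law if it has the same value under every compatible law with the same observed data distribution. The definition refers to a given law because rank conditions do.

\begin{defin}[Categorical colluder model]
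The set $\{X,R_X\}$ is a colluder of $R_Y$ if both its members are parents of $R_Y$. A model is a categorical colluder model (CCM) if $X$ and $Y$ take finitely many values in every such structure.
\end{defin}

For a colluder, let $m$ be the number of classes of $X$. Let $\+Z$ collect all variables and indicators other than $X,Y,R_X,R_Y$, with those indicators set to 1. The colluder matrix $\+A_r$ has rows indexed by $y$, columns indexed by $x$, and entries
\[
 p(y\cond x,R_X=r,R_Y=1,\+Z)\,p(R_Y=1\cond\+Z).
\]
Theorem~2 of \citet{tk} asserts that the full law of a CCM is identifiable if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] There is no self-censoring edge $X_i\to R_i$.
\item[(C2)] For each colluder, $R_X$ and $Y$ are d-separated by all the remaining vertices. Equivalently, no family contains both $R_X$ and $Y$.
\item[(C3)] For each colluder, $\+A_0$ and $\+A_1$ have rank $m$ at every value of $\+Z$.
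\end{itemize}
Note that (C2) implies $\+A_0=\+A_1$.

\subsection{Non-identifiable Binary Model That Satisfies the Criterion}\label{sec:counter1}

Consider the graph in Figure~2(e) of \citet{tk}, whose edges are
\begin{equation}\label{eq:graph1}
 X\to Y\leftarrow Z,\qquad X\to R_Y\leftarrow R_X,\qquad Z\to R_Y\leftarrow R_Z.
\end{equation}
Let $X,Y,Z$ take the values $\pm1$, and let $X,Z,R_X,R_Z$ be independent and uniform. For $|t|<1/2$, put
\[
 p(y\cond x,z)=\frac12+\frac{y(x+z)}8,\qquad
 p(R_Y=1\cond x,z,r_X,r_Z)=\frac12+t\,xz\,(1-r_X)(1-r_Z).
\]
Condition (C1) holds, and so does (C2) because $Y$ belongs to no family. The colluder matrices are positive multiples of $p(y\cond x,z)$ with one of $x,z$ fixed. The two columns of the latter matrix are distinct probability vectors, so (C3) holds for every $t$.

The parameter $t$ enters the full law only when $X$ and $Z$ are both missing, through the term $\pm t\,xz\,p(y\cond x,z)/16$. Since $\sum_{x,z}xz\,p(y\cond x,z)=0$, all these distinct laws have the same observed data distribution. Thus (C1)--(C3) are not sufficient.

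The step that fails in the original proof is the assertion that the odds ratio terms remain identifiable when colluders are present. Here the odds ratio of $R_X$ and $R_Z$, given $\+W$ and $R_Y=1$, is $1+2txz$.

\subsection{Identifiable Ternary Model That Violates the Criterion}\label{sec:counter2}

The graph in Figure~2(d) of \citet{tk} has the edges
\begin{equation}\label{eq:graph2}
 X\to Y\to Z,\qquad X\to R_Y\leftarrow R_X,\qquad Y\to R_Z\leftarrow R_Y.
\end{equation}
Let $X$ and $Y$ be ternary and $Z$ binary, and take any compatible law for which the matrix $p(x,y)$ is invertible. The matrices of the second colluder are $2\times3$, so (C3) fails.

The factors $p(R_X)$, $p(R_Y\cond x,R_X=1)$ and $p(R_Z\cond y,R_Y=1)$ are observed. So are
\[
 p(x)=p(x\cond R_X=1),\quad p(y\cond x)=p(y\cond x,R_X=R_Y=1),\quad p(z\cond y)=p(z\cond y,\+R=1).
\]
The two remaining factors solve the nonsingular linear systems
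\begin{align*}
 p(y,R_Y=1\cond R_X=0)&=\sum_x p(x,y)\,p(R_Y=1\cond x,R_X=0),\\
 p(R_Z=1\cond x,R_X=1,R_Y=0)&=\sum_y p(y\cond x)\,p(R_Z=1\cond y,R_Y=0).
\end{align*}
Hence the full law is identifiable, and (C3) is not necessary. The rank condition overlooks the information that $X$ carries about $Y$. As $p(R_Y\cond\+W,R_X=R_Z=1)$ is identifiable too, the example also contradicts the necessity part of Theorem~1 of \citet{tk}.

\section{Colluders and Categorical Variables}\label{sec:ccm}

We recover the functions $f_S$ one at a time. A pattern $U$ \emph{precedes} $S$ if the smallest index at which they differ belongs to $S$. This is a total order, and every pattern comes after its proper subsets.

\subsection{Pattern Equations}

\begin{defin}[Full rank]
Let $\+D\subseteq\+W$, with the variables in $\+D\cap\+X_S$ categorical. The pattern $S$ has full rank for $\+D$ if the only function $u$ of $\+D$ with $\sum_{\+x_S}f_S\,u=0$ is $u=0$.
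\end{defin}

In matrix terms, fix the observed variables in $\+D$ and sum $f_S$ over the missing variables outside $\+D$. Index the columns by the missing variables in $\+D$ and the rows by the observed variables outside $\+D$. Full rank means that the columns are linearly independent. It holds automatically if $\+D\cap\+X_S=\emptyset$.

\begin{lem}\label{lem:solve}
Suppose that $f_S=b\,\phi$ under every compatible law, where $b$ is identifiable and $\phi$ is a function of $\+D$. If $S$ has full rank for $\+D$, then $f_S$ is identifiable.
\end{lem}
\begin{proof}
If a second law has the same observed data distribution and the factor $\phi'$, then \eqref{eq:pattern} gives $\sum_{\+x_S}f_S(\phi'/\phi-1)=0$. Hence $\phi'=\phi$.
\end{proof}

The graph supplies such a factorization. Let $\+D_S$ be the set of variables in $\+W$ that belong to some family containing all of $\+R_S$.

\begin{lem}\label{lem:interaction}
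For $S\ne\emptyset$, we have $f_S=b\,\phi$, where $b$ is determined by the functions $f_U$ with $U\subsetneq S$, and $\phi$ is a function of $\+D_S$.
\end{lem}
\begin{proof}
For a positive function $e$ of $(\+W,\+R)$, define
\[
 \Delta_S e=\prod_{U\subseteq S}e_U^{\,(-1)^{|S\setminus U|}}.
\]
This operation is multiplicative. If $e$ does not depend on $R_i$ for some $i\in S$, its factors cancel in pairs and $\Delta_Se=1$. By \eqref{eq:factorization}, $\phi=\Delta_Sf$ is therefore the product of $\Delta_S\pi_j$ over the families $\+F_j\supseteq\+R_S$, which is a function of $\+D_S$. The quotient $b=f_S/\phi$ involves only proper subsets of $S$.
\end{proof}

\subsection{Identification of the Missingness Mechanism}\label{sec:mechanism}

Suppose that a colluder $\{X_i,R_i\}$ of $R_k$ satisfies (C2) and (C3). Then $X_k\notin\+D_{\{i\}}$, and for fixed $\+Z$ the array $f_{\{i\}}$ is $\+A_0$ with its columns rescaled. So $\{i\}$ has full rank for $\+D_{\{i\}}$. As $f_\emptyset$ is observed, the two lemmas identify $f_{\{i\}}$, and with it
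\[
 p(R_i=0\cond\+W,(\+R\setminus R_i)=1)=\frac{f_{\{i\}}}{f_{\{i\}}+f_\emptyset}.
\]
This is the sufficiency part of Theorem~1 of \citet{tk}, valid in every missing data DAG.

When $X_k$ is also missing, it cannot index the rows of a matrix. We then use the fact that the two probabilities of $R_k$ sum to one.

\begin{defin}[Colluding pair]
A pattern $T$ and an index $k$ form a colluding pair if $\+R_T\subseteq\pa(R_k)$ and $\+X_T\cap\pa(R_k)\ne\emptyset$. The pair is isolated if no family other than $\+F_k$ contains all of $\+R_T$ together with a member of $\+X_T\cup\{X_k,R_k\}$.
\end{defin}

In a CCM, the variables in $\+X_T\cap\+F_k$ are categorical. For an isolated pair, this set equals $\+X_T\cap\+D_T$.

\begin{lem}\label{lem:pair}
Let $(T,k)$ be an isolated colluding pair, $S=T\cup\{k\}$ and $\theta=(\pi_k)_T$. Then
\begin{equation}\label{eq:pair}
 f_T=a_1\psi\,\theta,\qquad f_S=a_0\psi\,(1-\theta),
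\end{equation}
where $\psi$ does not depend on $\+X_S$, and $a_0,a_1>0$ are determined by the functions $f_V$ with $V$ preceding $T$. In particular,
\begin{equation}\label{eq:sum}
 f_S+\frac{a_0}{a_1}f_T=a_0\psi.
\end{equation}
\end{lem}
\begin{proof}
For $r=0,1$, let $e^r$ be $f/\pi_k$ with $R_k$ fixed at $r$. As in Lemma~\ref{lem:interaction}, only families $\+F_j\supseteq\+R_T$ with $j\ne k$ contribute to $\Delta_Te^r$. By isolation, they contain neither $R_k$ nor a member of $\+X_S$. Thus $\psi=\Delta_Te^r$ depends on neither $r$ nor $\+X_S$. With $a_r=e^r_T/\psi$ we obtain \eqref{eq:pair}.

The function $a_r$ involves only $e^1_U=f_U/(\pi_k)_U$ or $e^0_U=f_{U\cup\{k\}}/(1-(\pi_k)_U)$ for $U\subsetneq T$. Since $\pi_k=p(R_k\cond\+W,R_1,\dots,R_{k-1})$, these are determined by the $f_V$ with $V\cap\{1,\dots,k-1\}=U$. All such $V$ precede $T$, because $U\subsetneq T\subseteq\{1,\dots,k-1\}$.
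\end{proof}

\subsection{Identification of the Full Law}

\begin{thm}\label{thm:main}
Consider a CCM without self-censoring in which every colluding pair is isolated.
\begin{itemize}
\item[(a)] The full law is identifiable if $T$ has full rank for $\+D_T$ for every colluding pair $(T,k)$.
\item[(b)] Suppose also that, for every colluding pair $(T,k)$, $R_k$ is the only indicator with a parent in $\+X_T$. Then the full law is identifiable if and only if $T$ has full rank for $\+W\cap\+F_k$ for every colluding pair.
\end{itemize}
\end{thm}
\begin{proof}
We prove sufficiency in both parts by induction over the patterns, starting from $f_\emptyset=g_\emptyset$. If $\+D_S\cap\+X_S=\emptyset$, Lemmas~\ref{lem:solve} and~\ref{lem:interaction} identify $f_S$. Otherwise some family $\+F_k$ contains $\+R_S$ and some $X_i$ with $i\in S$. There is no self-censoring, so $i\ne k$, and $T=S\setminus\{k\}$ forms a colluding pair with $k$.

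If $k\in S$, then $T$ precedes $S$, so $f_T$, $a_0$ and $a_1$ are identifiable. By \eqref{eq:sum}, two laws with the given observed data distribution satisfy $f'_S-f_S=a_0(\psi'-\psi)$. Summing over $\+x_S$ gives $\psi'=\psi$, and hence $f_S'=f_S$.

If $k\notin S$, then $S=T$. In (a), Lemmas~\ref{lem:solve} and~\ref{lem:interaction} identify $f_T$. In (b), the ratio $a_0/a_1=e^0_T/e^1_T$ involves only the factors $\pi_j$ with $j\ne k$, so it does not depend on $\+X_T$. Summing \eqref{eq:sum} gives
\[
 g_{T\cup\{k\}}+\sum_{x_k}\frac{a_0}{a_1}\,g_T=\psi\sum_{\+x_T,\,x_k}a_0,
\]
which identifies $\psi$. Lemma~\ref{lem:solve} now applies to $f_T=(a_1\psi)\theta$. This completes the induction.

For necessity in (b), let $u\ne0$ be a function of $\+W\cap\+F_k$ with $\sum_{\+x_T}f_Tu=0$. As $\+X_T\cap\+F_k$ has finitely many values, we can multiply $u$ by a positive function of its other arguments to ensure $|\theta u|<\min(\theta,1-\theta)$. Replace $\theta$ by $\theta(1+u)$ in $\pi_k$, at the one configuration of the indicator parents whose zeros are exactly $\+R_T$. This gives a different compatible law. It changes only patterns containing $T$, by
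\[
 \pm\, p(\+W)\,\theta\, u\prod_{j\ne k}\pi_j.
\]
This is $f_Tu$ times a factor that does not depend on $\+X_T$. It therefore sums to zero over $\+x_T$, and the observed data distribution is unchanged.
\end{proof}

The proof also gives the identifying functional. Each step solves a linear equation with known coefficients, and the missingness mechanism at $S$ is $f_S/\sum_Uf_U$. Without colluders only the first case of the induction occurs, which proves the sufficiency result of \citet{nabi} for DAGs.

We now return to (C1)--(C3). Call a colluder $\{X,R_X\}$ of $R_Y$ \emph{simple} if
\begin{itemize}
\item[(S1)] $R_X$ is the only indicator among the parents of $R_Y$,
\item[(S2)] $R_Y$ is the only common child of $X$ and $R_X$, and
\item[(S3)] $R_X$ and $R_Y$ have no common child.
\end{itemize}

\begin{thm}\label{thm:original}
In a CCM whose colluders are all simple, (C1)--(C3) imply that the full law is identifiable. If $\+W=\{X,Y\}$ and there is a colluder, they are also necessary.
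\end{thm}
\begin{proof}
By (S1), every colluding pair has the form $(\{i\},k)$. A family other than $\+F_k$ that contains $R_i$ cannot contain $X_i$, by (C1) and (S2). It cannot contain $X_k$, by (C2), or $R_k$, by (S3) and acyclicity. So the pair is isolated. The required full rank was shown in Section~\ref{sec:mechanism}, and Theorem~\ref{thm:main}(a) applies.

Now let $\+W=\{X,Y\}$. Under (C1) and (C2), Theorem~\ref{thm:main}(b) applies, and its rank condition is (C3). If (C1) or (C2) fails, Appendix~\ref{app:two} shows that no compatible law is identifiable.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main}(b) settles both graphs of Section~\ref{sec:models} for any numbers of classes. Its ranks can be computed from the target law, because the factors $\pi_j$ only rescale rows and columns. In \eqref{eq:graph1}, the full law is identifiable exactly when $p(y\cond x,z)$, with one column for each pair $(x,z)$, has full column rank. Thus \emph{no} binary law on this graph is identifiable, and a faithfulness assumption would not rescue the original criterion. In \eqref{eq:graph2}, the full law is identifiable exactly when two matrices have full column rank: $p(x,y)$ with columns $x$, and $p(x,y,z)$ with columns $y$ and rows $(x,z)$.

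Next we show that (S1) and (S2) are needed. Take any graph that satisfies (C1) and (C2) and in which the variables of $\+W$ are pairwise adjacent. Let them take the values $\pm1$, and put
\[
 p(\+w)\propto1+\tfrac12\prod_i w_i,\qquad \pi_j=\tfrac12\quad\text{for all }j.
\]
Every matrix $\+A_0=\+A_1$ is proportional to the nonsingular matrix $(1\pm xy/2)$. So (C3) holds, and it survives any compatible change that preserves $f_\emptyset$. On the other hand, $x\,p(\+w)$ sums to zero over $x$ and any one other variable.

If (S1) fails, $R_Y$ has a second indicator parent $R_Z$. Add $x/4$ to the probability of $R_Y=1$ when $R_X=R_Z=0$. The full law changes by multiples of $x\,p(\+w)$ in patterns where $X$ and $Z$ are missing, so the observed data distribution is unchanged.

If (S2) fails, $\{X,R_X\}$ is also a colluder of some other $R_Z$. When $R_X=0$, add $x/4$ to the probability of $R_Y=1$ in one law and to that of $R_Z=1$ in another. These distinct laws agree when $X$ is observed and when only $X$ is missing. In the remaining patterns they differ by multiples of $x\,p(\+w)$, which again sum to zero.

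Consequently, among these graphs with binary variables, and subject to (S3), the rank conditions guarantee identifiability precisely when (S1) and (S2) hold. We do not claim that (S3) is necessary.

Independences in the target law can make (S2) dispensable. Figure~2(f) of \citet{tk} has the edges
\begin{equation}\label{eq:graph3}
 Y\leftarrow X\to Z,\qquad X\to R_Y\leftarrow R_X,\qquad X\to R_Z\leftarrow R_X.
\end{equation}
Under (C3), Theorem~\ref{thm:original} identifies the margins of $(X,Y,R_X,R_Y)$ and $(X,Z,R_X,R_Z)$. These determine every factor of the full law, so the original conclusion for this graph is correct.

\section{Conclusion}\label{sec:conclusion}

Checking colluders one at a time misses two effects. Several parents of an indicator may be missing together, which adds columns to the relevant matrix. Other observed variables may be informative about those parents, which adds rows. An induction over patterns accounts for both. It proves the original sufficient condition for simple colluders, the original equivalence for two variables, and the exact criterion of Theorem~\ref{thm:main}(b).

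These results cover fewer graphs than the statement of \citet{tk}, and some loss appears unavoidable. Appendix~\ref{app:hard} shows that, once the edge $Y\to Z$ is added to \eqref{eq:graph3}, deciding whether a given rational probability table is identifiable is coNP-hard. Unless $\mathrm P=\mathrm{NP}$, no rank conditions on matrices computed from the table in polynomial time can be necessary and sufficient for all categorical colluder models.

\appendix

\section{Non-identifiable Models with Two Variables}\label{app:two}

Let $\+W=\{X,Y\}$ with the colluder $X\to R_Y\leftarrow R_X$, and suppose that (C1) or (C2) fails. Then at least one of the edges $Y\to R_Y$, $X\to R_X$ and $Y\to R_X$ is present. Particular non-identifiable laws with the last edge were given by \citet{testability} and \citet{tk}. The following constructions apply to every compatible law.

Write $h(x,y)=p(x,y,R_X=0)$ and $\theta=p(R_Y=1\cond x,y,R_X=0)$. We keep the part of the full law with $R_X=1$ and replace $(h,\theta)$ by a nearby pair $(h',\theta')$ with $\theta'\ne\theta$. The observed data distribution is unchanged provided that
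\begin{equation}\label{eq:preserve}
 \sum_xh'\theta'=\sum_xh\theta\quad\text{for all }y,\qquad \sum_{x,y}h'=\sum_{x,y}h.
\end{equation}
If $Y\to R_Y$ is present, take $h'=h$ and $\theta'=\theta+u(x,y)$, where $u\ne0$ is small and $\sum_xhu=0$ for all $y$. Otherwise $\theta$ depends only on $x$, and there are three cases.

\begin{enumerate}
\item \emph{$X$ is the only parent of $R_X$.} Take $h'=h\,t(x)$ and $\theta'=\theta/t(x)$, where $t\ne1$ is close to 1 and $\sum_{x,y}ht=\sum_{x,y}h$.

\item \emph{$Y$ is the only parent of $R_X$.} For $\theta'(x)$ near $\theta(x)$, take $h'=h\,t(y)$ with $t(y)=\sum_xh\theta/\sum_xh\theta'$. The first part of \eqref{eq:preserve} holds. The total $\sum_{x,y}h'$ is continuous and strictly decreasing in each value of $\theta'$. A small increase in one value can therefore be offset by a decrease in another, which gives the second part.

\item \emph{Both are parents of $R_X$.} Choose a small $u(x)\ne0$ with $\sum_{x,y}hu=0$, and take
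\[
 \theta'=\theta+u,\qquad h'=h+p(x)d(y),\qquad d(y)=-\frac{\sum_xh(x,y)u(x)}{\sum_xp(x)\theta'(x)}.
\]
The definition of $d$ gives the first part of \eqref{eq:preserve}, and $\sum_yd(y)=0$ gives the second.
\end{enumerate}

In cases 1 and 2, both the odds of $R_X$ and the target law are multiplied by functions of the parent of $R_X$. In case 3, the conditional law of $R_X$ is unrestricted and the target law becomes $p(x,y)+p(x)d(y)$. Independence of $X$ and $Y$ is preserved whenever it held, so each new law is compatible with the graph.

One may also read necessity in a weak sense, as the existence of \emph{some} non-identifiable law on the graph. In that sense, any colluder or self-censoring edge in any graph suffices \citep{bhattacharya,nabi}. To see this, start with all variables and indicators independent. For a colluder, add a small nonzero function of $X$ with mean zero to the probability of $R_Y=1$ when $R_X=0$. For an edge $X\to R_X$, change $p(x\cond R_X=0)$. Neither change is observable. \citet{karvanen} studies how such constructions extend under faithfulness.

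\section{Hardness of Identification with a Shared Colluder}\label{app:hard}

We use the graph \eqref{eq:graph3} with the additional edge $Y\to Z$, which satisfies (C1) and (C2). The subset sum problem, which asks whether a subset of given positive integers adds up to a given positive target, is NP-complete \citep{garey}. By adjoining the negative of the target and rescaling, it is NP-hard to decide whether some nonempty subset of given rationals $c_1,\dots,c_n\in[-1,1]$ sums to zero.

Let $X$ be uniform on the pairs $x=(j,s)$ with $1\le j\le n$ and $s=\pm1$. Put $h_0(x)=c_js$, and for $1\le a\le n$ let $h_a(x)$ be the indicator of $j=a$. Let $y=(a,b,e)$ and $z=(\bar a,\bar b,\bar e)$ range over $\{0,\dots,n\}\times\{\pm1\}^2$, with
\[
 p(y,z\cond x)=\frac{4+b\,h_a(x)+\bar b\,h_{\bar a}(x)+e\,\bar e\,s\,h_a(x)}{64(n+1)^2}.
\]
When $R_X=0$, let the probabilities of $R_Y=1$ and $R_Z=1$ be $\alpha(x)=\frac12+\frac s4$ and $\beta(x)=\frac12-\frac s4$. Set all other response probabilities to $\frac12$. This is a positive rational table of polynomial size.

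The observations with $R_X=1$ identify every factor except $\alpha$ and $\beta$. Those with $R_X=0$ determine, and are determined by, the three arrays
\[
 \sum_xp(x,y)\alpha(x),\qquad \sum_xp(x,z)\beta(x),\qquad \sum_xp(x,y,z)\alpha(x)\beta(x).
\]
The first two are equivalent to the sums $\sum_xh_a\alpha$ and $\sum_xh_a\beta$ for $0\le a\le n$. The third gives $\sum_xh_a\alpha\beta$ and $\sum_xs\,h_a\alpha\beta$, and hence the function $\alpha\beta=3/16$ itself. Thus $(\alpha',\beta')$ yields the same observed data distribution exactly when
\[
 \alpha'\beta'=\tfrac3{16},\qquad \sum_xh_a(\alpha'-\alpha)=\sum_xh_a(\beta'-\beta)=0\quad(0\le a\le n).
\]
Given the product constraint, the equations for $a=j\ge1$ say that $\alpha'(j,1)$ and $\alpha'(j,-1)$ have sum 1 and product $3/16$. So they are $3/4$ and $1/4$, in the original order or exchanged. If $I$ is the set of indices where they are exchanged, both equations for $a=0$ reduce to $\sum_{j\in I}c_j=0$. The full law is therefore non-identifiable exactly when a nonempty subset sums to zero, and deciding identifiability is coNP-hard.

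\end{document}
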